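# Two-sample Test of Community Memberships of Weighted Stochastic Block Models Down to Bounded Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent weighted networks on the same $n$ nodes follow stochastic block models with $K$ blocks, and we ask whether their community memberships agree. The existing subspace-distance tests have a usable normal limit only when the average degree is much larger than $\sqrt n$. This paper replaces the orthogonal projections in the subspace distance by oblique ones. The resulting statistic needs no centering and is asymptotically standard normal once the signal-to-noise ratio exceeds a constant. Degrees may be bounded, the blocks need not be homogeneous, and the two networks may have unrelated, unknown weight distributions. For two symmetric communities the limit holds everywhere above the Kesten–Stigum threshold. For sparse weighted models with any fixed $K$, we also find the sharp exponent of the smallest detectable number of changed nodes, and attain it without knowing the weight distributions.

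*MSC:* 62E20, 62F03, 62H15, 62C20.

*Keywords:* Cut norm, detection boundary, oblique projection, sparse networks, subspace distance.

## 1. Introduction

The stochastic block model (SBM) of Holland, Laskey and Leinhardt (1983) is the standard description of a network with communities. In its weighted form, each pair of nodes receives an independent weight whose law depends on the blocks of the two nodes. Estimation of the blocks from one network is well understood. Xu, Jog and Loh (2020) give optimal rates for weighted networks. For two symmetric blocks and bounded degrees, estimation better than chance is possible exactly above the Kesten–Stigum threshold (Massoulié, 2014; Mossel, Neeman and Sly, 2015, 2018; Bordenave, Lelarge and Massoulié, 2018).

Li and Li (2018) studied whether two weighted SBMs on the same nodes have the same memberships. Their main result, Theorem 5, is a normal limit under the null hypothesis for a distance between the two leading singular subspaces. It assumes average degree at least of order $n^{1/2+\epsilon}$, one intra-block and one inter-block distribution per network, and proportional block means in the two networks.

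The strongest later result we know is due to Brahma, Agterberg and Chen (2026). They treat unweighted low-rank networks of comparable average degree $d$, without proportionality, and prove a normal limit for $d\gg\log n$. However, the centering contains an unspecified remainder of order $d^{-2}$, while the standard deviation has order $d^{-1}n^{-1/2}$. Their test therefore also requires $d\gg\sqrt n$. Gangrade, Venkatesh, Nazer and Saligrama (2019) treat sparse unweighted graphs with two balanced blocks and common edge probabilities. They show that a large constant signal-to-noise ratio suffices to detect $n^{1/2+\gamma}$ changes. They give no limit law, and they leave exact constants and $K>2$ open. Gao and Ma (2022) found the detection boundary in the analogous problem for two-component Gaussian mixtures.

This paper removes the $\sqrt n$ barrier by changing the statistic. For fixed $K$ we prove the following.

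1. A polynomial-time, data-driven statistic converges to $\mathcal N(0,1)$ under the null, from dense graphs down to bounded degrees. Neither homogeneity nor proportionality is needed, and four moments suffice (Theorem 4). For two symmetric blocks the limit extends to the Kesten–Stigum threshold (Corollary 5).
2. The test detects squared subspace distances $\gg1/(\sqrt n\,\Lambda)$, where $\Lambda$ is the signal-to-noise ratio (Theorem 6). This matches the lower bound of Brahma et al. on its whole range $d\gg\log n$.
3. For sparse weighted SBMs with any $K$, we determine the detection boundary for the number of changed nodes. An augmented test attains its exponent and keeps the asymptotic size (Theorem 7).

Several ingredients are borrowed. The statistic is a matrix form of Spearman's tetrad difference. It is related to split-sample instrumental variables (Angrist and Krueger, 1995), rank tests (Kleibergen and Paap, 2006) and orthogonal scores (Chernozhukov et al., 2018). Anandkumar et al. (2014) split nodes to obtain independent views of a network. Chen, Cheng and Fan (2021) and Bao et al. (2026) use asymmetry and splitting to reduce spectral bias in estimation. Our use of the cut norm follows Frieze and Kannan (1999) and Guédon and Vershynin (2016). Theorem 7 draws on sparse mixture detection (Donoho and Jin, 2004; Cai and Wu, 2014) and on degree profiles (Abbe and Sandon, 2015).

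Section 2 gives the model. Section 3 constructs the oblique projection for one network, and Section 4 defines the test. Section 5 states its limit law, power and optimality. Section 6 discusses limitations. Proofs are in the appendices.

## 2. Weighted SBM and sparse graph

### 2.1. Weighted SBM

A network is a symmetric $n\times n$ matrix $W$ with zero diagonal and independent entries above the diagonal, such that
$$\mathbb EW_{ij}=z_i^TBz_j\qquad(i\ne j).\tag{2.1}$$
Here $B$ is a symmetric $K\times K$ matrix, and $Z$ is the deterministic $n\times K$ matrix with rows $z_i^T$. The number $K$ is fixed and known.

In a weighted SBM, $z_i$ is the standard basis vector of the block of node $i$, and the law of $W_{ij}$ depends only on the two blocks. Theorems 3, 4 and 6 allow general $z_i$, so they also cover mixed-membership and degree-corrected models. Let $\beta$ be a fixed constant.

**Assumption 1** (Block sizes). $|z_i|\le1$ for all $i$, and $Z^TZ\succeq (n/\beta)I$.

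**Assumption 2** (Moments). For some $\sigma=\sigma_n>0$ and all $i\neq j$,
$$\sigma^2/\beta\le\operatorname{Var}W_{ij}\le\sigma^2,\qquad \mathbb E(W_{ij}-\mathbb EW_{ij})^4\le\beta n\sigma^4 .$$

The factor $n$ admits Bernoulli weights with means of order $1/n$.

### 2.2. SBMs with sparse graphs

Write $\operatorname{sv}(M)$ for the smallest singular value of $M$. The signal-to-noise ratio is
$$\Lambda=n\operatorname{sv}(B)^2/\sigma^2 .$$

**Assumption 3** (Signal). $\Lambda\ge\Lambda_0$ and $\|B\|=o(n\operatorname{sv}(B))$, where $\Lambda_0=\Lambda_0(K,\beta)$ is the constant of Lemma 1.

Consider the unweighted homogeneous SBM with comparable probabilities $p>q$ bounded away from one. Then $\Lambda\asymp n(p-q)^2/p$, and the condition on $\|B\|$ follows from $\Lambda\ge\Lambda_0$. In this model Li and Li require both $\Lambda\gtrsim\log n$ and $q\gtrsim n^{-1/2+\epsilon}$.

For general weights they state their signal condition through a Rényi divergence. Their proof uses a $K$th eigenvalue of $\mathbb EW$ of the order of the expected degree, which in their setting gives $\Lambda\gtrsim n^{1/2+\epsilon}$.

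## 3. Oblique projection and its properties for one network

Fix an integer $L\ge2$. Partition the nodes uniformly at random into $L$ folds whose sizes differ by at most one. Let $A$ be one fold, $m=|A|$, and $R$ the complement of $A$. Split $R$ into $R_+$ and $R_-$ by independent fair coins.

**Definition 3.1.** A *pilot* is a matrix $U\in[-1,1]^{R\times K}$ computed from $W_{RR}$, independently of the coins. It is *informative* if, for some constant $c>0$, $\operatorname{sv}(Z_R^TU)\ge cn$ with probability tending to one.

An informative pilot need not estimate the memberships consistently. To construct one, let
$$\|M\|_\square=\max\{y^TMu:\ y,u\text{ sign vectors}\}.$$
Alon and Naor (2006) give an absolute constant $c_0\in(0,1]$ and a polynomial-time algorithm that, for any real matrix $M$, finds sign vectors with $y^TMu\ge c_0\|M\|_\square$. Start from $W_0=W_{RR}$. For $l=1,\dots,K$, apply this algorithm to $W_{l-1}$ to obtain $y_l,u_l$, and set
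$$W_l=W_{l-1}-\frac{W_{l-1}u_ly_l^TW_{l-1}}{y_l^TW_{l-1}u_l}.\tag{3.1}$$
The *elimination pilot* is $U=(u_1,\dots,u_K)$.

**Lemma 1.** There is $\Lambda_0(K,\beta)$ such that, under Assumptions 1–3, the elimination pilot is informative.

Given a pilot, embed the nodes of $A$ twice and form an oblique projection:
$$X_\pm=W_{AR_\pm}U_{R_\pm},\qquad \widehat P=X_-(X_+^TX_-)^{-1}X_+^T.\tag{3.2}$$
The matrix $\widehat P$ is unchanged when $X_+$ and $X_-$ are multiplied on the right by two invertible matrices. No Procrustes alignment will therefore be needed.

Let $\mathcal F$ be the $\sigma$-field generated by the splits, the weights inside $R$ and the pilot. With two networks, it includes both sets of weights inside $R$ and both pilots. In Lemma 2 and Theorem 3, moments and probabilities are conditional on $\mathcal F$, and all bounds are uniform on an event of $\mathcal F$ whose probability tends to one.

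**Lemma 2.** Suppose Assumptions 1 and 2 hold, the pilot is informative, and $\Lambda$ is bounded away from zero.

(a) After right multiplication by $\mathcal F$-measurable invertible matrices, $X_\pm=Z_A+E_\pm$. The $2m$ rows $E_{\pm,i}$ are independent and centered, with
$$\operatorname{Cov}(E_{\pm,i})\asymp(\sigma^2/n)B^{-2},\qquad \mathbb E|E_{\pm,i}|^4\le C\Lambda^{-2}.$$

(b) Use this normalization. Let $Y_\pm$ have $m$ rows and a fixed number of columns, and suppose the $2m$ pairs $(X_{\pm,i},Y_{\pm,i})$ are independent. Put
$$\Gamma_\pm=(Z_A^TZ_A)^{-1}Z_A^T\mathbb EY_\pm,\quad D_\pm=Y_\pm-X_\pm\Gamma_\pm,\quad \delta_\pm^2=m^{-1}\mathbb E\|D_\pm\|_F^2 .$$
Then there are matrices $\Delta_\pm=O_P(\delta_\pm/\sqrt m)$ such that
$$(I-\widehat P)Y_-=D_--X_-\Delta_-,\qquad (I-\widehat P)^TY_+=D_+-X_+\Delta_+,\tag{3.3}$$
$$Y_+^T(I-\widehat P)Y_-=D_+^TD_-+O_P(\delta_+\delta_-).\tag{3.4}$$

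The leading term in (3.4) is a sum of products of independent factors. It contains no squared noise, and this is why the statistic needs no centering.

## 4. Two-sample hypothesis test of community memberships

### 4.1. The testing problem

Let $W^{(1)},W^{(2)}$ be independent networks with parameters $Z^{(v)},B^{(v)},\sigma_v,\Lambda_v$. From now on $\Lambda=\min(\Lambda_1,\Lambda_2)$. Let $P_v$ be the orthogonal projection onto the column space of $Z^{(v)}$, and let
$$\theta=\tfrac12\|P_1-P_2\|_F^2=K-\operatorname{tr}(P_1P_2).$$
We test $H_0:\theta=0$ against $H_1:\theta>0$.

For SBMs, let $\ell$ be the number of nodes whose two labels differ, minimized over renamings of the blocks. Under Assumption 1,
$$n\theta\asymp\ell\tag{4.1}$$
(see Appendix D). Thus $H_0$ is the hypothesis of equal memberships considered by Li and Li.

### 4.2. The test statistic

Compute $\widehat P_1,\widehat P_2$ by (3.2), using the same splits for both networks. Define
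$$T=K-\operatorname{tr}(\widehat P_1\widehat P_2)=\sum_{i\in A}\tau_i,\qquad \tau_i=\big[(I-\widehat P_1)\widehat P_2(I-\widehat P_1)\big]_{ii}.$$
Choose integers $k\to\infty$ with $k=o(n)$; arbitrarily slow growth is allowed. Let $\hat s^2$ be the sum of the $\tau_i^2$ with the $k$ largest omitted. The statistic is
$$S=T/\hat s,\tag{4.2}$$
and the test rejects when $S$ exceeds the standard normal quantile $q_{1-\alpha}$.

Omitting $k$ terms prevents a few changed nodes from inflating the denominator. We read $x/0$ as $+\infty$ for $x>0$, and set $S=0$ in any other case where it is undefined.

## 5. Asymptotic distribution of the two-sample test statistic

We say that **Condition C** holds if both networks satisfy Assumptions 1 and 2, both pilots are informative, and $\Lambda$ is bounded away from zero. By Lemma 1, Assumptions 1–3 imply Condition C for the elimination pilots.

### 5.1. Asymptotic null distribution

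Let $\theta_A$ be defined like $\theta$, from $Z_A^{(1)}$ and $Z_A^{(2)}$. The following expansion holds under both hypotheses.

**Theorem 3.** Assume Condition C and put $r=\sqrt m/\Lambda+m\theta_A$. There are independent centered variables $\xi_i$, $i\in A$, with $\mathbb E\xi_i^4\le C\Lambda^{-4}$, such that
$$mT=m\theta_A+\sum_{i\in A}\xi_i+o_P(r),\qquad m\hat s=w+o_P(r),\qquad w^2=\sum_{i\in A}\mathbb E\xi_i^2 .$$
If $\theta_A\le1/2$, then $w\asymp\sqrt m/\Lambda$.

**Theorem 4** (Main theorem). Suppose both networks satisfy Assumptions 1–3 and the elimination pilots are used, or more generally that Condition C holds. Under $H_0$,
$$S\xrightarrow{\ d\ }\mathcal N(0,1).$$

The two weight distributions are not linked in any way. For example, one network may be dense and the other may have bounded degrees. A better pilot lowers the required signal.

**Corollary 5.** Let both networks be unweighted SBMs with two blocks of proportions $1/2+O(n^{-\gamma})$, for some $\gamma>0$. Let network $v$ have intra- and inter-block probabilities $a_v/n$ and $b_v/n$, with fixed $a_v,b_v>0$ and
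$$(a_v-b_v)^2>2(a_v+b_v),\qquad v=1,2 .$$
Then there are $L$ and polynomial-time pilots, which may depend on the $a_v,b_v$, for which Condition C holds. In particular $S\to\mathcal N(0,1)$ under $H_0$.

Below this threshold the memberships cannot be estimated from one network better than by chance (Mossel, Neeman and Sly, 2015).

### 5.2. Asymptotic power

**Theorem 6.** Assume Condition C for each fold.

(a) If $n\theta\to\infty$ and $\sqrt n\Lambda\theta=O(1)$, then $(T-\theta)/\hat s\to\mathcal N(0,1)$, and $\hat s$ has exact order $1/(\sqrt n\Lambda)$ in probability.

(b) If $n\theta\to\infty$ and $\sqrt n\Lambda\theta\to\infty$, then $S\to\infty$ in probability.

(c) Let each fold serve as $A$ in turn, and reject if any of the $L$ statistics exceeds $q_{1-\alpha/L}$. This test has asymptotic size at most $\alpha$. Its power tends to one whenever $\sqrt n\Lambda\theta\to\infty$.

For SBMs the condition in (c) is $\ell\gg\sqrt n/\Lambda$. A single changed node is therefore detected when $\Lambda\gg\sqrt n$.

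Brahma et al. (2026, Theorem 5) consider incoherent Bernoulli models of fixed rank $K\ge2$, with probabilities of order $d/n=o(1)$ and nonzero eigenvalues of order $d\gg\log n$. They show that the minimax risk is bounded away from zero at separation $\theta=c/(\sqrt n\,d)$, and they attain this rate for $d\gg\sqrt n$. These models satisfy Assumptions 1–3 with $\Lambda\asymp d$. Hence (c) attains the rate in the remaining range $\log n\ll d\lesssim\sqrt n$ as well.

### 5.3. The detection boundary for sparse weighted SBMs

Discrete memberships allow still smaller changes to be detected.

**Assumption 4** (Sparse weights). Let $K\ge2$, and fix a positive probability vector $\pi$. For $v=1,2$, fix a probability measure $\mu_v$ on $\mathbb R\setminus\{0\}$ with finite fourth moment. Fix functions $g^{(v)}_{ab}=g^{(v)}_{ba}$, bounded above and away from zero, such that the matrix $\big(\int xg_{ab}^{(v)}(x)\,d\mu_v(x)\big)_{a,b}$ is invertible. In network $v$, a weight between blocks $a$ and $b$ has law $(d/n)g^{(v)}_{ab}\,d\mu_v$ off zero, with the remaining mass at zero. Here $1\le d=O(\log n)$.

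Name the blocks of the second network so that the identity renaming attains $\ell$. Let $\mathcal Z_n$ be the set of such pairs of memberships whose block proportions are all within $n^{-1/4}$ of $\pi$. On $\mathcal Z_n$, Assumptions 1 and 2 hold and $\Lambda\asymp d$.

Let $\mathcal T=\{t\in[0,1]^K:\ \bar t\le1\}$, where $\bar t=\sum_ct_c$. Define
$$\phi_t(x;y_1,\dots,y_K)=x^{1+\bar t}\prod_cy_c^{-t_c}-(1+\bar t)x+\sum_ct_cy_c ,$$
which is nonnegative by the weighted AM–GM inequality, and
$$\psi_{ab}(t)=\sum_c\pi_c\Big[\int\phi_t\big(g^{(1)}_{ac};g^{(1)}_{1c},\dots,g^{(1)}_{Kc}\big)d\mu_1+\int\phi_t\big(g^{(2)}_{bc};g^{(2)}_{1c},\dots,g^{(2)}_{Kc}\big)d\mu_2\Big].$$
The boundary $\ell^*\in[1,\sqrt n]$ is given by
$$\log\ell^*=\max_{a\ne b}\ \max_{t\in\mathcal T}\ \frac{\bar t\log n-d\,\psi_{ab}(t)}{1+\bar t}.\tag{5.1}$$

The *augmented test* uses the elimination pilots and a fixed integer $J$.

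1. Label the nodes of $R$ by $K$-medians on the rows of $W^{(1)}_{RR}U^{(1)}$, in $\ell_1$ distance, searching over centers among the rows. Let $\hat d$ be the mean number of nonzero entries per row of $W^{(1)}_{RR}$.
2. For each level $j\le J$, take as *bins* the dyadic intervals of length $2^{-j}$ in $[-j,j)$, together with the complement of $[-j,j)$. For $i\in A$, let the vector $N_{\pm,i}$ count the nonzero weights from $i$ to $R_\pm$, classified by network, estimated label of the other endpoint, and bin.
3. For each level and each dyadic cube $\mathcal C$ of side $2^{-J}$ with coordinates in $[0,J)$, put $Y_{\pm,i}=\mathbf 1\{2N_{\pm,i}/\hat d\in\mathcal C\}$. Let $\bar Y_\pm$ be the averages over $A$.
4. Reject if $S>q_{1-\alpha}$, or if for some level and cube
$$Y_+^T(I-\widehat P_1)Y_->\hat d\,\Big(1+\sqrt{m\bar Y_+\bar Y_-}\Big).\tag{5.2}$$

The test runs in polynomial time and does not use $\pi$, $d$, $\mu_v$ or $g^{(v)}$.

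**Theorem 7.** Let Assumption 4 hold, with memberships in $\mathcal Z_n$.

(a) If $1\le\ell_0=o(\ell^*/\sqrt d)$, then every test of $\ell=0$ against $\ell\ge\ell_0$ has worst-case type I and type II errors summing to at least $1-o(1)$. This holds even when all distributions are known.

(b) Let $d\to\infty$ and $\delta>0$. For all fixed $L,J$ that are large enough in terms of $\delta,\pi,\mu_v,g^{(v)}$, the augmented test has size tending to $\alpha$. Its power tends to one uniformly over $\ell\ge\ell^*e^{\delta d}$.

For bounded $d$ we have $\ell^*\asymp\sqrt n$, so under Condition C the test (4.2) is already rate optimal. For $d\to\infty$, the logarithm of the smallest detectable change is $\log\ell^*+o(d)$.

As an example, take two equal blocks, and let both networks have intra-block law $\mathcal P$ and inter-block law $\mathcal Q$. By convexity and symmetry, (5.1) is maximized at some $t=(u,u)$. With $\mathrm D_s$ the Rényi divergence of order $s$,
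$$\log\ell^*=\max_{0\le u\le1/2}\frac{u}{1+2u}\Big(2\log n-n\big[\mathrm D_{1+u}(\mathcal P\|\mathcal Q)+\mathrm D_{1+u}(\mathcal Q\|\mathcal P)\big]\Big)+o(1).$$
Testing is thus governed by the orders in $[1,3/2]$, whereas estimation is governed by the order $1/2$.

## 6. Discussion

A calibrated test of equal memberships requires neither a dense graph nor consistent estimation of the communities. A pilot with nondegenerate correlation with the memberships is enough.

The results have limits. We keep $K$ fixed, as Li and Li do, while Brahma et al. allow it to grow slowly. The constant $\Lambda_0$ is not optimized, and we verify Condition C down to the Kesten–Stigum threshold only for two symmetric blocks. Splitting makes the test randomized, and we do not claim an optimal constant in its local power. The augmented test scans many cubes and is meant to establish the boundary. All results are asymptotic, and no numerical study is reported.

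## Appendix A. Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Rows of matrices are treated as column vectors. For positive definite matrices, $\asymp$ refers to the positive semidefinite order. Constants $c,C>0$ depend only on the fixed constants of the statement at hand. "Whp" means with probability tending to one. Results are proved along arbitrary sequences of models, so they are uniform over models with the same constants.

For deterministic vectors $x_i$ and a uniformly random set $A$ of size $m$,
$$\mathbb E\Big|\sum_{i\in A}x_i-\frac mn\sum_{i=1}^nx_i\Big|^2\le\sum_{i=1}^n|x_i|^2.\tag{A.1}$$
In particular, whp $Z_A^TZ_A\succeq cnI$ and $Z_R^TZ_R\succeq nI/(3\beta)$.

## Appendix B. Proofs for one network

### B.1. Proof of Lemma 1

Condition on $R$ with $Z_R^TZ_R\succeq nI/(3\beta)$. Put $M_0=Z_RBZ_R^T$ and $\varsigma=\operatorname{sv}(B)$.

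*Noise.* Split $W_{ij}-\mathbb EW_{ij}$ according to whether its modulus exceeds $\sigma\sqrt n$, and center both parts.

The small parts are bounded by $2\sigma\sqrt n$ and have variance at most $\sigma^2$. Bernstein's inequality and a union bound over $4^n$ pairs of sign vectors bound their $\square$-norm by $Cn^{3/2}\sigma$ whp.

The moduli of the large parts have mean at most $2\sigma/\sqrt n$ and variance at most $\sigma^2$. By Chebyshev's inequality their sum is at most $Cn^{3/2}\sigma$ whp.

The diagonal of $M_0$ contributes at most $n\|B\|$. Hence whp
$$\|W_0-M_0\|_\square\le n^2\varsigma\,\big(C\Lambda^{-1/2}+o(1)\big).\tag{B.1}$$

*Signal.* If $N$ has rank less than $K$, then
$$\|Z_R^T(M_0-N)Z_R\|\ge\operatorname{sv}(Z_R^TM_0Z_R)\ge cn^2\varsigma .$$
Each entry of the matrix on the left has modulus at most $\|M_0-N\|_\square$. Therefore
$$\|M_0-N\|_\square\ge cn^2\varsigma.\tag{B.2}$$

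*Elimination.* Define $M_l$ from $M_{l-1}$ by (3.1), with the same vectors $u_l,y_l$. Put $\epsilon_l=\|W_l-M_l\|_\square$. Suppose $M_{l-1}$ is defined, and let $h=\|M_{l-1}\|_\square$. Since $M_0-M_{l-1}$ has rank at most $l-1<K$, (B.2) gives $h\ge cn^2\varsigma$.

If $\epsilon_{l-1}\le c_0h/4$, then both $y_l^TW_{l-1}u_l$ and $y_l^TM_{l-1}u_l$ are at least $c_0h/2$, and they differ by at most $\epsilon_{l-1}$. The vectors $W_{l-1}u_l$ and $M_{l-1}u_l$ have $\ell_1$ norm at most $2h$ and $\ell_1$ distance at most $\epsilon_{l-1}$. The same holds for $W_{l-1}^Ty_l$ and $M_{l-1}^Ty_l$. Since $\|ab^T\|_\square=\|a\|_1\|b\|_1$, replacing the three factors in (3.1) one at a time gives $\epsilon_l\le C\epsilon_{l-1}$. By (B.1), this induction runs through $l=K$ if $\Lambda_0$ is large.

*Overlap.* Let $\varphi_l=M_{l-1}^Ty_l/(y_l^TM_{l-1}u_l)$. Then $\|\varphi_l\|_1\le2/c_0$ and $\varphi_l^Tu_l=1$. The recursion gives $M_{l-1}u_j=0$ for $j<l$. So, with $\Phi=(\varphi_1,\dots,\varphi_K)$, the matrix $\Phi^TU$ is unit triangular with bounded entries, and its inverse is bounded.

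The recursion does not enlarge the row space, so $\varphi_l=Z_Ra_l$ for some $a_l\in\mathbb R^K$. Moreover,
$$cn|a_l|^2\le|\varphi_l|^2\le\|\varphi_l\|_\infty\|\varphi_l\|_1\le2|a_l|/c_0 .$$
Thus $|a_l|\le C/n$, and $(Z_R^TU)^{-1}=(\Phi^TU)^{-1}(a_1,\dots,a_K)^T$ has norm at most $C/n$. ∎

### B.2. Proof of Lemma 2

(a) Put $G_\pm=Z_{R_\pm}^TU_{R_\pm}$. The coins are independent of $U$, so $G_\pm=\frac12Z_R^TU+O_P(\sqrt n)$. We work on the event that $\operatorname{sv}(G_\pm)\ge cn$ and $Z_A^TZ_A\succeq cnI$. Since $|G_\pm x|\le\sqrt n|U_{R_\pm}x|$ and $U$ is bounded, we have $U_{R_\pm}^TU_{R_\pm}\asymp nI$ and $\|G_\pm\|\le Cn$.

Now $\mathbb EX_\pm=Z_ABG_\pm$. Right multiplication by $(BG_\pm)^{-1}$ gives
$$E_{\pm,i}=B^{-1}G_\pm^{-T}\sum_{j\in R_\pm}(W_{ij}-\mathbb EW_{ij})U_j .$$
Different rows use disjoint sets of weights, all independent of $\mathcal F$. By Assumption 2, the sum has covariance $\asymp n\sigma^2I$ and fourth moment at most $Cn^2\sigma^4$. Both claims follow.

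(b) We have $(I-\widehat P)X_-=0$ and $X_+^T(I-\widehat P)=0$. Hence (3.3) holds with
$$\Delta_-=(X_+^TX_-)^{-1}X_+^TD_-,\qquad\Delta_+=(X_-^TX_+)^{-1}X_-^TD_+,$$
and
$$Y_+^T(I-\widehat P)Y_-=D_+^TD_--\Delta_+^T(X_+^TX_-)\Delta_- .$$
Since $\mathbb E|X_{\pm,i}|^2\le C$, we have $X_+^TX_-=Z_A^TZ_A+O_P(\sqrt m)$.

The matrix $X_+^TD_-$ is a sum of independent terms, and its mean is $Z_A^T\mathbb ED_-=0$ by the choice of $\Gamma_-$. Therefore
$$\mathbb E\|X_+^TD_-\|_F^2\le\sum_i\mathbb E|X_{+,i}|^2\,\mathbb E|D_{-,i}|^2\le Cm\delta_-^2 .$$
This gives $\Delta_-=O_P(\delta_-/\sqrt m)$. The bound on $\Delta_+$ is symmetric, and (3.4) follows. ∎

## Appendix C. Proofs of the expansion and the central limit theorem

### C.1. Proof of Theorem 3

Let $X_\pm$ and $Y_\pm$ be the embeddings of networks 1 and 2, normalized as in Lemma 2(a). Let $P_A$ be the orthogonal projection onto the columns of $Z_A^{(1)}$, and put $\nu=1/\Lambda$. In Lemma 2(b), $\Gamma_+=\Gamma_-=\Gamma$ is bounded, and
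$$D_\pm=\bar D+F_\pm,\qquad \bar D=(I-P_A)Z_A^{(2)},\qquad F_\pm=E^{(2)}_\pm-E^{(1)}_\pm\Gamma .$$
Put $H=(Z_A^{(2)T}Z_A^{(2)}/m)^{-1}\asymp I$ and $\widehat H=(Y_+^TY_-/m)^{-1}=H+O_P(m^{-1/2})$. Decompose
$$D_{-,i}^THD_{+,i}=b_i+\xi_i+\eta_i,$$
where
$$b_i=\bar D_i^TH\bar D_i,\qquad \xi_i=F_{-,i}^THF_{+,i},\qquad \eta_i=\bar D_i^TH(F_{+,i}+F_{-,i}).$$

Here $b_i\ge0$ and $\sum_ib_i=m\theta_A$. It follows that $\|\bar D\|_F^2\le Cm\theta_A$ and
$$\delta^2:=\max(\delta_+^2,\delta_-^2)\le C(\theta_A+\nu)\le Cr/\sqrt m .$$
The $\eta_i$ are independent and centered, with $\sum_i\mathbb E\eta_i^2\le Cm\theta_A\nu\le Cr^2/\sqrt m$. So both $\sum_i\eta_i$ and $|\eta|$ are $o_P(r)$.

*Moments.* The $\xi_i$ are independent and centered, and
$$\mathbb E\xi_i^4\le C\,\mathbb E|F_{+,i}|^4\,\mathbb E|F_{-,i}|^4\le C\nu^4 .$$
Let $\Sigma_v=(\sigma_v^2/n)(B^{(v)})^{-2}$, which has norm $1/\Lambda_v$. Then $\operatorname{Cov}F_{\pm,i}\asymp\Sigma:=\Sigma_2+\Gamma^T\Sigma_1\Gamma$, so
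$$\mathbb E\xi_i^2=\operatorname{tr}\big(H\operatorname{Cov}(F_{+,i})H\operatorname{Cov}(F_{-,i})\big)\asymp\operatorname{tr}(H\Sigma H\Sigma)\asymp\|\Sigma\|^2 .$$
For every $x$,
$$|Z_A^{(1)}\Gamma x|^2=|P_AZ_A^{(2)}x|^2\ge(1-\theta_A)|Z_A^{(2)}x|^2 .$$
If $\theta_A\le1/2$, this gives $\operatorname{sv}(\Gamma)\ge c$. Then $\|\Sigma\|\asymp\nu$ and $w\asymp\sqrt m\,\nu$.

*Numerator.* We have $mT=\operatorname{tr}\big(\widehat HY_+^T(I-\widehat P_1)Y_-\big)$. Also,
$$\sum_i\mathbb E|D_{+,i}|^2|D_{-,i}|^2\le C\sum_i(|\bar D_i|^2+\nu)^2\le Cr^2.\tag{C.1}$$
Thus $D_+^TD_-=\bar D^T\bar D+O_P(r)=O_P(r)$. By (3.4),
$$mT=\operatorname{tr}(HD_+^TD_-)+O_P(r/\sqrt m)=m\theta_A+\sum_i\xi_i+o_P(r).$$

*Denominator.* By (3.3),
$$m\tau_i=(D_{-,i}-\Delta_-^TX_{-,i})^T\widehat H(D_{+,i}-\Delta_+^TX_{+,i}).$$
Up to an $O_P(1)$ factor common to all $i$, the difference $|m\tau_i-D_{-,i}^THD_{+,i}|$ is therefore at most
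$$\frac{|D_{-,i}||D_{+,i}|}{\sqrt m}+\frac{\delta}{\sqrt m}\big(|X_{-,i}||D_{+,i}|+|D_{-,i}||X_{+,i}|\big)+\frac{\delta^2}m|X_{-,i}||X_{+,i}| .$$
By (C.1) and independence, these three vectors have Euclidean norms $O_P(r/\sqrt m)$, $O_P(\delta^2)$ and $O_P(\delta^2/\sqrt m)$. Hence $|m\tau-b-\xi|=o_P(r)$.

Let $|x|_{(k)}$ be the Euclidean distance from $x$ to the set of vectors with at most $k$ nonzero entries. This function is 1-Lipschitz, and $\hat s=|\tau|_{(k)}$. Let $b'$ retain the $k$ largest entries of $b$. The other entries are at most $m\theta_A/k$, so $|b-b'|\le m\theta_A/\sqrt k=o(r)$. Consequently
$$m\hat s=|\xi+b'|_{(k)}+o_P(r),\qquad |\xi|_{(2k)}\le|\xi+b'|_{(k)}\le|\xi| .$$
Chebyshev's inequality gives $|\xi|^2=w^2+O_P(\sqrt m\nu^2)$. The Cauchy–Schwarz inequality gives
$$|\xi|^2-|\xi|_{(2k)}^2\le\Big(2k\sum_i\xi_i^4\Big)^{1/2}=O_P(\sqrt{km}\,\nu^2)=o_P(r^2).$$
Thus $m\hat s=w+o_P(r)$. ∎

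### C.2. Proof of Theorem 4

Under $H_0$ we have $\theta_A=0$, so $w\asymp r$ and $\sum_i\mathbb E\xi_i^4/w^4\le C/m$. By Lyapunov's theorem and Theorem 3, the conditional law of $S$ converges to $\mathcal N(0,1)$. The convergence is uniform on an event of $\mathcal F$ whose probability tends to one, so it also holds unconditionally. ∎

### C.3. Proof of Corollary 5

We use the following case of Bordenave et al. (2018, Theorem 5). Consider a two-block graph on $N$ nodes with labels $x\in\{\pm1\}^N$, proportions $1/2+O(N^{-\gamma})$, and probabilities $a/N$ and $b/N$. If $a,b>0$ are fixed and $(a-b)^2>2(a+b)$, a polynomial-time estimator $\hat x\in\{\pm1\}^N$ satisfies $|x^T\hat x|\ge cN$ whp.

Choose $L$ so that $\kappa=1-1/L$ satisfies $\kappa(a_v-b_v)^2>2(a_v+b_v)$ for both $v$. The edge probabilities on $R$ differ by $O(n^{-2})$ from $\kappa a_v/|R|$ and $\kappa b_v/|R|$. The two corresponding graph laws are at squared Hellinger distance $O(1/n)$. By (A.1), the proportions in $R$ are $1/2+O(n^{-\min(\gamma,1/4)})$ whp. So the cited result applies on $R$.

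For $U=(\mathbf 1,\hat x)$, whp
$$|\det(Z_R^TU)|=\tfrac12|R|\,|x^T\hat x|+o(n^2)\ge cn^2 .$$
The entries of $Z_R^TU$ are $O(n)$, so $U$ is informative. The other parts of Condition C are immediate. ∎

## Appendix D. Proof of the theorem on asymptotic power

Let $\Xi=(I-P_1)Z^{(2)}$ and $H_0=(Z^{(2)T}Z^{(2)}/n)^{-1}$. The rows of $\Xi$ are bounded, and
$$n\theta=\sum_{i=1}^n\Xi_i^TH_0\Xi_i\asymp\|\Xi\|_F^2 .$$

*Proof of (4.1).* Comparison with the best renaming gives $\|\Xi\|_F^2\le2\ell$. Let $n_{ab}$ count the nodes with labels $(a,b)$, and let $n_a=\sum_bn_{ab}$. Then
$$\|\Xi\|_F^2=\sum_a\Big(n_a-\sum_b\frac{n_{ab}^2}{n_a}\Big)\ge\sum_a\big(n_a-\max_bn_{ab}\big).$$
If $a\mapsto\arg\max_bn_{ab}$ is a bijection, the last sum is at least $\ell$. Otherwise it counts a whole block of network 2, so it is at least $n/\beta\ge\ell/\beta$. ∎

*Proof of Theorem 6.* We have $\bar D=(I-P_A)\Xi_A$. Since $Z^{(1)T}\Xi=0$, (A.1) gives $\|Z_A^{(1)T}\Xi_A\|_F^2=O_P(n\theta)$, and hence $\|P_A\Xi_A\|_F^2=O_P(\theta)$. It also gives $H=H_0+o_P(1)$. Therefore
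$$m\theta_A=\sum_{i\in A}\Xi_i^TH_0\Xi_i+o_P(n\theta).\tag{D.1}$$
The sum has mean $m\theta$ and variance at most $Cn\theta$. Thus $\theta_A/\theta\to1$ in probability when $n\theta\to\infty$.

In case (a), it follows that $\theta_A\to0$, $r=O_P(w)$ and $m(\theta_A-\theta)=o_P(w)$. The claim then follows as in Section C.2.

Whenever $\sqrt m\Lambda\theta_A\to\infty$, Theorem 3 gives $mT=r(1+o_P(1))$ and $m\hat s=o_P(r)$, so $S\to\infty$. This proves (b).

For (c), the size bound follows from Theorem 4 and a union bound. Summing (D.1) over the folds shows that whp some fold has $m\theta_A\ge n\theta/(2L)$. For each fold this event belongs to its own $\mathcal F$. The conditional bounds just used show that the probability that the event holds and the fold does not reject tends to zero. ∎

## Appendix E. Proof of Theorem 7

A node has *type* $(a,b)$ if its labels in the two networks are $a$ and $b$.

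### E.1. Lower bound

*Priors.* Let $(a,b,t)$ attain (5.1). Choose $s$ with $s/\ell_0\to\infty$ and $\sqrt d\,s/\ell^*\to0$. Fix a set $\mathcal V$ of $M=\lfloor n/(2d)\rfloor$ nodes. Outside $\mathcal V$, fix labels common to both networks, with block sizes $\pi_c(n-M)+O(1)$.

Under the null prior, nodes of $\mathcal V$ independently have type $(c,c)$ with probability $\pi_c$. Under the alternative prior, each has type $(a,b)$ with probability $\epsilon=s/M$ and otherwise follows the null prior. Both priors lie in $\mathcal Z_n$ whp, and the second has $\ell\ge\ell_0$ whp. It suffices to show that the two laws of the data have total variation distance $o(1)$.

*A more informative experiment.* The weights inside $\mathcal V$ couple its nodes. We simulate these weights from data that are independent across nodes.

Let $\mathsf C=(1-\eta)I+\eta\mathbf 1\mathbf 1^T/K$. For a small constant $\eta>0$, the matrix functions $\tilde g^{(v)}=\mathsf C^{-1}g^{(v)}\mathsf C^{-1}$ have entries in $[0,C_1]$ for some constant $C_1$. For each $v$, generate the weights inside $\mathcal V$ as follows.

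- Draw an Erdős–Rényi graph $G_v$ on $\mathcal V$ with edge probability $C_1d/n$, independently of the labels.
- On each edge of $G_v$, each endpoint independently reports its label in network $v$ through the channel $\mathsf C$.
- Given reports $x,y$, draw the weight from $\tilde g^{(v)}_{xy}d\mu_v/C_1$, with the remaining mass at zero. Pairs outside $G_v$ receive weight zero.

Since $\mathsf C\tilde g^{(v)}\mathsf C=g^{(v)}$, the weights have the correct joint law given the labels.

Now reveal $G_1,G_2$ and, for each $i\in\mathcal V$, its reports and its weights to $\mathcal V^c$ in both networks. The original data can be generated from these without knowing the labels in $\mathcal V$. Given $G_1,G_2$, the observations of different nodes are independent under both priors.

*Hellinger distance.* Let $f_{a'b'}$ be the density of the observation of node $i$ when it has type $(a',b')$. Put $f_0=\sum_c\pi_cf_{cc}$ and $f_1=(1-\epsilon)f_0+\epsilon f_{ab}$. We use $(\sqrt{1+x}-1)^2\le\min(x^2,|x|)$ with $x=\epsilon(f_{ab}/f_0-1)$, and then $f_0\ge\pi_cf_{cc}$ for every $c$. This gives
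$$\int(\sqrt{f_1}-\sqrt{f_0})^2\le\epsilon^2+\epsilon^{1+\bar t}\!\int f_{ab}^{1+\bar t}f_0^{-\bar t}\le\epsilon^2+C\epsilon^{1+\bar t}\!\int f_{ab}^{1+\bar t}\prod_cf_{cc}^{-t_c}.$$

The last integral factorizes. A weight in network 1 to a node of $\mathcal V^c$ in block $c$ contributes
$$1+\frac dn\int\phi_t\big(g^{(1)}_{ac};g^{(1)}_{1c},\dots,g^{(1)}_{Kc}\big)d\mu_1+O(d^2/n^2),$$
and network 2 is analogous. Since $\phi_t\ge0$, all these factors multiply to at most $Ce^{d\psi_{ab}(t)}$.

Each report contributes at most $K/\eta$. The number $n_i$ of reports of node $i$ is binomial with mean at most $C_1$, so $\mathbb E(K/\eta)^{n_i}\le C$.

The squared Hellinger distance is subadditive over independent coordinates. After averaging over $G_1,G_2$, the squared distance between the two laws is at most
$$M\epsilon^2+CM\epsilon^{1+\bar t}e^{d\psi_{ab}(t)}\le\frac{Cds^2}n+C\Big(\frac{\sqrt d\,s}{\ell^*}\Big)^{1+\bar t}\longrightarrow0 .$$
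Here we used $(\ell^*)^{1+\bar t}=n^{\bar t}e^{-d\psi_{ab}(t)}$, $\bar t\le(1+\bar t)/2$ and $\ell^*\le\sqrt n$. This proves (a). ∎

### E.2. Size of the augmented test

Since $\Lambda\asymp d\to\infty$, Assumptions 1–3 hold. Fix a level and a cube. Let $p_\pm=\mathbb E(Y_\pm\mid\mathcal F)$, with averages $\bar p_\pm$. The entry $p_{\pm,i}$ depends on $i$ only through its type.

In Lemma 2(b), $\Gamma_\pm$ consists of block averages of $p_\pm$. So $|\Gamma_\pm|\le C\bar p_\pm$ and $\mathbb ED_{\pm,i}^2\le C(p_{\pm,i}+\bar p_\pm)$. Hence $\delta_\pm\le C$ and $\operatorname{Var}(D_+^TD_-)\le C|p_+||p_-|$. By (3.4),
$$Y_+^T(I-\widehat P_1)Y_-=p_+^T(I-P_A)p_-+O_P\big(1+\sqrt{|p_+||p_-|}\big).\tag{E.1}$$

Under $H_0$, $p_\pm$ is constant on blocks. The first term then vanishes, and $|p_\pm|\le C\sqrt m\,\bar p_\pm$. For any $x>0$, if $m\bar p_+\bar p_-\ge x$, Chebyshev's inequality gives $\bar Y_\pm\ge\bar p_\pm/2$ for both signs with probability at least $1-8/x$. Thus (E.1) is $O_P\big(1+\sqrt{m\bar Y_+\bar Y_-}\big)$.

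The number of cubes is fixed and $\hat d\to\infty$, so whp (5.2) holds for none of them. By Theorem 4, the size tends to $\alpha$. ∎

### E.3. Power of the augmented test

If $\ell\ge\sqrt n$, then Theorem 6(b) and (4.1) apply. Passing to subsequences, we may assume $\ell^*e^{\delta d}\le\ell\le\sqrt n$. Let $(a,b)$ be the most frequent type with $a\ne b$. By (A.1), whp $A$ contains at least $c\ell$ nodes of this type.

*Step 1: the estimated labels.* Use the notation of Section B.1 for network 1. The rows of $M_0U$ take $K$ values, at mutual distances at least $cn\varsigma$. By (B.1), the total $\ell_1$ distance between the rows of $W_0U$ and those of $M_0U$ is $o(n^2\varsigma)$ whp.

In each block, choose the row closest to its true value. These centers have $K$-medians cost $o(n^2\varsigma)$, so the optimal centers do too. Hence all but $o(n)$ nodes have a fitted center within a third of the minimal distance from their true value. Every block contains such a node, so the fitted centers correspond bijectively to the blocks.

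All but $o(n)$ labels are therefore correct, in both networks, after a renaming. The renaming only permutes the cubes.

*Step 2: probabilities of cubes.* Fix a level and ignore bins of measure zero, which are never occupied. For each type $(e,f)$, let $\lambda_{ef}$ be the positive vector with coordinates
$$\lambda_{ef}(1,c,\mathcal B)=\pi_c\int_{\mathcal B}g^{(1)}_{ec}d\mu_1,\qquad\lambda_{ef}(2,c,\mathcal B)=\pi_c\int_{\mathcal B}g^{(2)}_{fc}d\mu_2 ,$$
where $\mathcal B$ ranges over the bins. Put $\kappa=1-1/L$ and $\gamma=\sum_{e,f}\pi_e\pi_f\int g^{(1)}_{ef}d\mu_1$. Whp $\hat d=(\kappa\gamma+o(1))d$, and each of $R_\pm$ contains $(\kappa\pi_c/2+o(1))n$ nodes of block $c$.

Condition on $\mathcal F$ within these events and that of Step 1. For a node of type $(e,f)$, independence of its weights gives, locally uniformly in $u$,
$$\log\mathbb Ee^{u^TN_{\pm,i}}=\frac{\kappa d}2\Big(\sum_l\lambda_{ef}(l)(e^{u_l}-1)+o(1)\Big).$$
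The Legendre transform of the sum is
$$\mathcal I_{ef}(x)=\sum_l\Big[x_l\log\frac{x_l}{\lambda_{ef}(l)}-x_l+\lambda_{ef}(l)\Big].$$
It is continuous on the nonnegative orthant, so its infima over the interior and the closure of a cube agree. The Gärtner–Ellis theorem now gives
$$p_{\pm,i}=e^{o(d)}p^{ef},\qquad p^{ef}:=\exp\Big(-\frac{\kappa d}2\inf_{x\in\gamma\mathcal C}\mathcal I_{ef}(x)\Big).\tag{E.2}$$

*Step 3: choice of a cube.* At level $j$, define
$$\psi^j_{ab}(t)=\sum_l\phi_t\big(\lambda_{ab}(l);\lambda_{11}(l),\dots,\lambda_{KK}(l)\big).$$
The function $\phi_t$ is homogeneous of degree one. So $\psi^j_{ab}$ is obtained from $\psi_{ab}$ by replacing each $g$ by its bin averages. Also, $\phi_t$ is Lipschitz on compact subsets of the positive orthant, uniformly in $t$. Martingale convergence then gives $\psi_{ab}^j\to\psi_{ab}$ uniformly on $\mathcal T$. Fix $j$ so that the error is at most $\delta/4$ for all types.

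For $\omega\in\mathcal T$, let
$$\Psi(x,\omega)=d\,\mathcal I_{ab}(x)+\frac12\sum_c\omega_c\big(\log n-d\,\mathcal I_{cc}(x)\big).$$
The map $\omega\mapsto t=\omega/(2-\bar\omega)$ is a bijection of $\mathcal T$. Put $x_t=\lambda_{ab}^{1+\bar t}\prod_c\lambda_{cc}^{-t_c}$, coordinatewise. Direct expansion gives
$$(1+\bar t)\Psi(x,\omega)=\bar t\log n-d\,\psi^j_{ab}(t)+d\sum_l\Big[x_l\log\frac{x_l}{x_{t,l}}-x_l+x_{t,l}\Big].$$
The last sum is convex in $x$, nonnegative, and zero at $x_t$.

Let $\mathcal X$ be a fixed compact box in the positive orthant containing all the $x_t$. Since $\Psi$ is convex in $x$ and affine in $\omega$, the minimax theorem yields $x\in\mathcal X$ with
$$d\,\mathcal I_{ab}(x)+\tfrac12\big(\log n-d\min_c\mathcal I_{cc}(x)\big)_+=\max_\omega\Psi(x,\omega)\le\log\ell^*+\delta d/4 .$$

For large $J$, some cube $\mathcal C$ at level $j$ contains $x/\gamma$. By uniform continuity, for large $J$ and $L$ we have $|\mathcal I_{ef}(x)-\kappa\inf_{\gamma\mathcal C}\mathcal I_{ef}|\le\delta/8$ for all types. With $q=\max_cp^{cc}$, it follows that
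$$(p^{ab})^{-2}\max(1,\sqrt n\,q)\le\ell^*e^{\delta d/2}.$$
Let $V$ be the sum of $(p^{ef})^2$ over the changed nodes of $A$, each with its own type $(e,f)$. Then
$$V\ge c\ell(p^{ab})^2\ge ce^{\delta d/2}\max(1,\sqrt n\,q).\tag{E.3}$$

*Step 4: this cube rejects.* Obtain $h_\pm$ from $p_\pm$ by subtracting, at each node with first label $c$, the value of $p_\pm$ for type $(c,c)$. Then $p_\pm-h_\pm$ lies in the range of $P_A$, and $h_\pm$ is supported on the changed nodes.

By (E.2), the restrictions of $p_+$ and $p_-$ to the changed nodes have squared norms and inner product all equal to $e^{o(d)}V$. On these nodes, the subtracted vectors have squared norm at most
$$e^{o(d)}\ell q^2\le e^{o(d)}\sqrt n\,q\le e^{-\delta d/2+o(d)}V .$$
Hence $h_+^Th_-=e^{o(d)}V$ and $|h_\pm|^2=e^{o(d)}V$.

The support of $h_\pm$ has at most $\sqrt n$ nodes, so $|P_Ah_\pm|^2\le Cn^{-1/2}|h_\pm|^2$. Since $d=O(\log n)$, we obtain
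$$p_+^T(I-P_A)p_-=h_+^T(I-P_A)h_-=e^{o(d)}V .$$

On the other hand, (E.2) and (E.3) give
$$1+|p_\pm|^2\le 1+e^{o(d)}(V+nq^2)\le e^{-\delta d/2+o(d)}V^2 .$$
By Markov's inequality, $m\bar Y_+\bar Y_-=O_P(|p_+||p_-|)$. The remainder in (E.1) and the threshold in (5.2) are therefore both $O_P(e^{-\delta d/4+o(d)}V)$. Both are negligible compared with $e^{o(d)}V$, so (5.2) holds whp. ∎
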